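# A short proof of adaptation under probabilistic error for linear functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive estimation of a linear functional from Gaussian data is studied for finitely many convex parameter spaces, any two of which intersect. Cai and Low showed that, at a fixed error probability, one estimator attains the minimax rate over all the successive unions of these spaces. A short self-contained proof of their theorem is given. The estimator is the max–min of a matrix of affine estimators, and its analysis consists of a separating hyperplane and a union bound. The original constant 13/2 is reduced to 2, the smallest constant valid for all such collections and all error probabilities. The same two steps prove the theorem, with constant 9/2, for the test-based estimator of Cai and Low.

## 1. Introduction

The accuracy with which a linear functional can be estimated depends on the class to which the unknown function belongs, and this class is rarely known. It is therefore important to know when one procedure can serve several classes at once. The answer depends on the loss. Under mean squared error, Lepski [12] found a logarithmic cost of adaptation in pointwise estimation, and Cai and Low [4] described the cost for general convex classes. Their description uses the ordered modulus of continuity

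$$
\omega(\delta,\mathcal F,\mathcal G)=\sup\{Tg-Tf:\ \|g-f\|\le\delta,\ f\in\mathcal F,\ g\in\mathcal G\}, \tag{1}
$$

which extends the modulus $\omega(\delta,\mathcal F)=\omega(\delta,\mathcal F,\mathcal F)$ of Donoho and Liu [7].

No loss of rate is necessary if the error need only be small with a given probability $1-\alpha$. Let $\mathcal F_1,\dots,\mathcal F_k$ be convex and pairwise intersecting, and let the noise level be $n^{-1/2}$. Write $z_\beta=\Phi^{-1}(1-\beta)$, where $\Phi$ is the standard normal distribution function, and put

$$
\mathcal G_j=\mathcal F_1\cup\dots\cup\mathcal F_j,\qquad z=z_{\alpha/(2k)},\qquad \varepsilon=z/\sqrt n,\qquad w_j=\omega(\varepsilon,\mathcal G_j).
$$

The main theorem of Cai and Low [5, Theorem 2] gives an estimator $\tilde T$ such that, for every $j$ with $w_j>0$,

$$
\sup_{f\in\mathcal G_j}P_f\Big(|\tilde T-Tf|\ge\tfrac{13}{2}\,w_j\Big)\le\alpha . \tag{2}
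$$

Their proof has two layers. The first is a family of affine estimators taken from [2], where it is obtained through extremal pairs, a division into cases, truncation and weak limits. The second is a sequence of tests which selects one member of the family. Its analysis treats candidates with large and small bias separately and sums over the possible selections.

In this paper the first layer is replaced by one application of the separation theorem, and the second is removed. For each pair $(i,j)$ we find an affine estimator $L_{ij}$ which rarely overshoots $Tf$ by more than $2w_i$ on $\mathcal F_i$, and rarely undershoots it by more than $2w_j$ on $\mathcal F_j$. Then $\max_j\min_i L_{ij}$ is already adaptive, with error at most $2w_j$ on $\mathcal G_j$ with probability at least $1-\alpha$. The max–min combination was used by Juditsky and Nemirovski [10] for minimax estimation over a union. The new point is that it becomes adaptive when the error allowed to each pair is divided unequally between its two members.

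Section 2 sets out the model and a lower bound. Section 3 gives the construction, and also recovers (2) for the original estimator $\tilde T$. Section 4 contains two examples, and all proofs are collected in Section 5. The only outside result needed for the upper bounds is the Hahn–Banach separation theorem.

## 2. Minimax theory

The data follow either the white noise model

$$
dY(t)=f(t)\,dt+n^{-1/2}\,dW(t), \tag{3}
$$

with $W$ a standard Brownian motion, or the sequence model

$$
Y(i)=f(i)+n^{-1/2}\xi_i, \tag{4}
$$

with independent standard normal $\xi_i$. Let $H$ be the corresponding real Hilbert space $L_2$ or $\ell_2$. Parameter spaces are subsets of $H$, and $T$ is a real linear functional on their span. We do not assume that the parameter spaces are closed or bounded, or that $T$ is continuous.

An affine function $\ell(x)=c+\langle u,x\rangle$ with $u\in H$ defines an affine estimator $\ell(Y)$, equal to $c+\int u\,dY$ or to $c+\sum u(i)Y(i)$. Under $P_f$,

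$$
\ell(Y)\sim N\big(\ell(f),\ \|u\|^2/n\big). \tag{5}
$$

One property of the modulus is needed. If $\mathcal F$ and $\mathcal G$ are convex and share a point $h$, then

$$
\omega(D\delta,\mathcal F,\mathcal G)\le D\,\omega(\delta,\mathcal F,\mathcal G)\qquad\text{for } D\ge1. \tag{6}
$$

Indeed, the map $x\mapsto h+(x-h)/D$ sends each set into itself and divides both $\|g-f\|$ and $Tg-Tf$ by $D$.

Say that an estimator $\hat T$ has *precision $a$ over $\mathcal F$* if $P_f(|\hat T-Tf|>a)\le\alpha$ for all $f\in\mathcal F$. The following benchmark is the usual two-point bound, as in Donoho [6] and [5, Theorem 1], written for two different precisions. It is not used in proving the upper bounds.

**Theorem 1.** *Let $0<\alpha<\frac12$, and let $\mathcal F$ and $\mathcal G$ be convex with a common point. If an estimator has precision $a$ over $\mathcal F$ and precision $b$ over $\mathcal G$, then*

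$$
a+b\ \ge\ \omega\big(2z_\alpha/\sqrt n,\ \mathcal F,\mathcal G\big). \tag{7}
$$

Taking $a=b$ and maximizing over pairs shows that no estimator has precision smaller than $\frac12\omega(2z_\alpha/\sqrt n,\mathcal G_j)$ over $\mathcal G_j$. By (6), $w_j$ exceeds this benchmark by at most a factor depending only on $k$ and $\alpha$. In this sense (2) is rate optimal.

## 3. Adaptation

We first describe the earlier work on which the argument draws. The max–min estimator is given in Section 3.2, and the estimator of [5] is treated in Section 3.3.

### 3.1. Earlier constructions

Selecting an estimator by successive comparisons is the method of Lepski [12]. It is used in [5], and by Juditsky and Nemirovski [9] for nested compact convex sets in finite dimensions. For unions of such sets, the adaptive procedures of [11] use a pilot sample followed by pairwise tests.

The closest precedent for our estimator is [10, Section 3.2], which treats compact convex sets in finite dimensions. There one forms an affine estimator for each pair of sets and averages the min–max and the max–min of the resulting matrix. We use the same comparison with one row and one column. In [10], however, the $(i,j)$ entry is centered to have the same error bound $\rho_{ij}$ on both sets. The resulting guarantee on the $i$th set is $\max_j\max(\rho_{ij},\rho_{ji})$. This involves every set in the collection, including the largest, and so does not give (2).

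Row maxima and column minima occur earlier as confidence limits in Cai and Low [3]. Foucart [8] obtains sup–inf combinations of affine maps from the Hahn–Banach theorem, for deterministic recovery of nonlinear functionals over one convex set.

Producing affine rules by separation is classical in optimal recovery; see Smolyak [14] and Sukharev [15], and see [6] for the link with Gaussian estimation. Lemma 1 below is a two-set form of this argument. Its statistical content is closely related to the bias–variance tradeoff in [2] and to the one-sided confidence intervals of Armstrong and Kolesár [1].

### 3.2. Adaptation by a max–min estimator

The building block is a deterministic statement about two convex sets.

**Lemma 1.** *Let $\mathcal F$ and $\mathcal G$ be convex with a common point. Let $\delta>0$ and $a,b\in\mathbb R$ satisfy $\omega(2\delta,\mathcal F,\mathcal G)\le a+b$. Then there is an affine function $\ell(x)=c+\langle u,x\rangle$, with $u\in H$, such that*

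$$
\ell(f)+\delta\|u\|\le Tf+a\quad(f\in\mathcal F),\qquad
\ell(g)-\delta\|u\|\ge Tg-b\quad(g\in\mathcal G). \tag{8}
$$

Suppose that the real numbers $r_1,\dots,r_k$ satisfy

$$
r_i+r_j\ \ge\ \omega(2\varepsilon,\mathcal F_i,\mathcal F_j)\qquad\text{for all } 1\le i,j\le k. \tag{9}
$$

Let $\ell_{ij}$ be given by Lemma 1 for the pair $(\mathcal F_i,\mathcal F_j)$, with $\delta=\varepsilon$, $a=r_i$ and $b=r_j$. Put $L_{ij}=\ell_{ij}(Y)$ and define

$$
\hat T=\max_{1\le j\le k}\ \min_{1\le i\le k}\ L_{ij}. \tag{10}
$$

**Theorem 2.** *Let $0<\alpha<1$, and let $\mathcal F_1,\dots,\mathcal F_k$ be convex and pairwise intersecting. Under (9), the estimator (10) satisfies*

$$
\sup_{f\in\mathcal F_m}P_f\big(|\hat T-Tf|>r_m\big)\le\alpha,\qquad 1\le m\le k. \tag{11}
$$

*In particular, there is a single estimator $\hat T$ such that*

$$
\sup_{f\in\mathcal G_j}P_f\left(|\hat T-Tf|>2\,\omega\Big(\frac{z_{\alpha/(2k)}}{\sqrt n},\mathcal G_j\Big)\right)\le\alpha,\qquad 1\le j\le k. \tag{12}
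$$

**Remark 1.** Precision $Cw_j$ over $\mathcal G_j$ gives $\sup_{f\in\mathcal G_j}P_f(|\hat T-Tf|\ge d)\le\alpha$ for every $d>Cw_j$. Hence any constant $C<13/2$ yields (2) when $w_j>0$. It also yields the second assertion of [5, Theorem 2], that the infimum of the admissible $d$ is at most $\frac{13}{2}w_j$, including when $w_j=0$. In that degenerate case the event in (2) is certain, which is why we use strict inequalities.

**Remark 2.** For $\alpha<\frac12$, Theorems 1 and 2 nearly determine which precisions $r_1,\dots,r_k$ can be attained together. Condition (9) is sufficient, and the same condition with $z_\alpha$ in place of $z_{\alpha/(2k)}$ is necessary.

By (6), the equal values $r_1=\dots=r_k=w_k$ satisfy (9) when $w_k$ is finite. This nonadaptive choice removes the factor $13/2$ from the confidence interval of [5, Corollary 1].

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that $w_k<\infty$ and take every $r_i=w_k$. Then $\hat T\pm w_k$ covers $Tf$ with probability at least $1-\alpha$ for every $f\in\mathcal G_k$.*

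### 3.3. Adaptation by successive tests

Theorem 2 settles the existence of an adaptive estimator. Since [5] states its theorem for a particular procedure, we also prove the bound for that procedure.

Write $\omega_{ij}=\omega(\varepsilon,\mathcal F_i,\mathcal F_j)\ge0$. The procedure starts from affine estimators $\hat T_{ij}$ satisfying

$$
\operatorname{sd}(\hat T_{ij})\le\frac{\omega_{ij}}{z},\qquad
\sup_{f\in\mathcal F_i}\big(E_f\hat T_{ij}-Tf\big)\le\frac{\omega_{ij}}2,\qquad
\inf_{f\in\mathcal F_j}\big(E_f\hat T_{ij}-Tf\big)\ge-\frac{\omega_{ij}}2. \tag{13}
$$

An index $p$ is *accepted* if

$$
\hat T_{pl}-\tfrac32(\omega_{pl}+\omega_{pp})\ \le\ \hat T_{pp}\ \le\ \hat T_{lp}+\tfrac32(\omega_{lp}+\omega_{pp})\qquad\text{for all } p<l\le k. \tag{14}
$$

An inequality containing an infinite modulus holds automatically, and $k$ is always accepted. The estimator of [5, Eq. (16)] is $\tilde T=\hat T_{pp}$, where $p$ is the smallest accepted index.

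**Theorem 3.** *Let $0<\alpha<1$, and let $\mathcal F_1,\dots,\mathcal F_k$ be convex and pairwise intersecting. Affine estimators satisfying (13) exist, and for every choice of them*

$$
\sup_{f\in\mathcal G_j}P_f\Big(|\tilde T-Tf|>\tfrac92\,w_j\Big)\le\alpha,\qquad 1\le j\le k.
$$

## 4. Examples

Both examples use a single observation $Y\sim N(f,1/n)$, with $f\in\mathbb R$, $Tf=f$ and $k=2$. The first identifies (10) with a familiar rule. The second shows that the constant in (12) cannot be lowered in general.

### 4.1. Soft thresholding

Let $\mathcal F_1=\{0\}$ and $\mathcal F_2=\mathbb R$, and take $r_1=2w_1=0$ and $r_2=2w_2=2\varepsilon$. The inequalities (8) hold for

$$
L_{11}=0,\qquad L_{12}=Y-\varepsilon,\qquad L_{21}=Y+\varepsilon,\qquad L_{22}=Y.
$$

Thus

$$
\hat T=\max\{\min(0,Y+\varepsilon),\ Y-\varepsilon\}=\operatorname{sgn}(Y)\,(|Y|-\varepsilon)_+ .
$$

The shifts $\pm\varepsilon$ come from assigning all of the allowed error to $\mathcal F_2$. Without them the max–min would equal $Y$, which does not adapt to $\mathcal F_1$.

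### 4.2. Sharpness of the constant

Let $\mathcal F_1=[0,\eta]$ with $\eta>0$, let $\mathcal F_2=\mathbb R$, and let $\alpha<\frac12$. Then $0<w_1\le\eta$, $w_2=z_{\alpha/4}/\sqrt n$ and $\omega(\delta,\mathcal F_1,\mathcal F_2)=\delta$. If some estimator satisfies (12) with $C$ in place of 2, Theorem 1 gives

$$
C\big(\eta\sqrt n+z_{\alpha/4}\big)\ge 2z_\alpha .
$$

Let $\eta\to0$ and then $\alpha\to0$. Since $z_\alpha/z_{\alpha/4}\to1$, a constant valid for all collections and all $\alpha$ must be at least 2.

## 5. Proofs

**Proof of Theorem 1.** Suppose that $f\in\mathcal F$ and $g\in\mathcal G$ satisfy $Tg-Tf>a+b$. Test $f$ against $g$ by rejecting when the estimator exceeds $Tf+a$. Both error probabilities are at most $\alpha$. By the Neyman–Pearson lemma their sum is at least $2\Phi(-\sqrt n\|g-f\|/2)$, so $\|g-f\|\ge\delta_0:=2z_\alpha/\sqrt n$.

Hence $\omega(\delta_0/D,\mathcal F,\mathcal G)\le a+b$ for every $D>1$. Apply (6) and let $D\downarrow1$. $\square$

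**Proof of Lemma 1.** We use the separation theorem in the following form [13, Theorem 3.4(a)]. If $A$ and $B$ are disjoint nonempty convex subsets of a real Hilbert space and $A$ is open, then there are a continuous linear functional $\Lambda$ and a number $c$ with $\Lambda>c$ on $A$ and $\Lambda\le c$ on $B$.

In $H\times\mathbb R$ take

$$
\begin{aligned}
A&=\{(f+h,\,t):\ f\in\mathcal F,\ \|h\|<\delta,\ t>Tf+a\},\\
B&=\{(g+h,\,t):\ g\in\mathcal G,\ \|h\|<\delta,\ t<Tg-b\}.
\end{aligned}
$$

Both sets are convex, because $\mathcal F$ and $\mathcal G$ are convex and $T$ is linear. Both are open, being unions of products of an open ball and an open half-line. They are disjoint, since a common point would give $\|g-f\|<2\delta$ and $Tg-Tf>a+b$.

Write the separating functional as $\Lambda(x,t)=\lambda t-\langle u,x\rangle$. For $x\in\mathcal F\cap\mathcal G$ and large $t>0$ we have $(x,t)\in A$ and $(x,-t)\in B$. Therefore $\lambda>0$, and we may rescale so that $\lambda=1$.

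With $\ell(x)=c+\langle u,x\rangle$, separation now says that $\ell(x)<t$ on $A$ and $\ell(x)\ge t$ on $B$. Thus

$$
\ell(f)+\langle u,h\rangle\le Tf+a,\qquad \ell(g)+\langle u,h\rangle\ge Tg-b
$$

for all $f\in\mathcal F$, $g\in\mathcal G$ and $\|h\|<\delta$. Taking the supremum over $h$ in the first inequality and the infimum in the second gives (8). $\square$

**Proof of Theorem 2.** Fix $f\in\mathcal F_m$. By (5), the margin $\varepsilon\|u\|$ in (8) is exactly $z$ standard deviations of $\ell(Y)$. Hence each of the $2k$ inequalities

$$
L_{mj}\le Tf+r_m\quad(1\le j\le k),\qquad L_{im}\ge Tf-r_m\quad(1\le i\le k)
$$

fails with probability at most $\alpha/(2k)$. With probability at least $1-\alpha$ they all hold, and then

$$
Tf-r_m\ \le\ \min_i L_{im}\ \le\ \max_j\min_i L_{ij}\ \le\ \max_j L_{mj}\ \le\ Tf+r_m .
$$

This proves (11).

For (12), take $r_j=2w_j$. These numbers are nonnegative and nondecreasing, and by (6)

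$$
\omega(2\varepsilon,\mathcal F_i,\mathcal F_j)\le2\,\omega(\varepsilon,\mathcal F_i,\mathcal F_j)\le 2w_{\max(i,j)}\le r_i+r_j .
$$

So (9) holds. Each $f\in\mathcal G_j$ lies in some $\mathcal F_m$ with $m\le j$, and (12) follows from (11).

If some $w_j$ are infinite, (12) asserts nothing for those indices. Omit them from (10), keeping the same $\varepsilon$, and take $\hat T=0$ if none remain. $\square$

**Proof of Theorem 3.** If $\omega_{ij}=\infty$, any affine estimator satisfies (13). Otherwise apply Lemma 1 to $(\mathcal F_i,\mathcal F_j)$ with $\delta=\varepsilon/2$ and $a=b=\omega_{ij}/2$, and put $\hat T_{ij}=\ell(Y)$. The two bias bounds follow at once from (8). Subtracting the inequalities (8) at a common point of $\mathcal F_i$ and $\mathcal F_j$ gives $\varepsilon\|u\|\le\omega_{ij}$, which is the bound on the standard deviation.

Now take any affine estimators satisfying (13), and fix $f\in\mathcal F_m$ with $m\le j$. We may assume $w_j<\infty$. By (5), (13) and the union bound, with probability at least $1-\alpha$,

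$$
\hat T_{ml}\le Tf+\tfrac32\omega_{ml}\quad\text{and}\quad \hat T_{lm}\ge Tf-\tfrac32\omega_{lm}\qquad\text{for all } 1\le l\le k. \tag{15}
$$

On this event, taking $l=m$ gives $|\hat T_{mm}-Tf|\le\frac32\omega_{mm}$. Together with (15), this shows that $m$ satisfies (14). The smallest accepted index $p$ is therefore at most $m$.

If $p=m$, the error is at most $\frac32w_j$. If $p<m$, use (14) with $l=m$ and (15) with $l=p$ to obtain

$$
-3\omega_{pm}-\tfrac32\omega_{pp}\ \le\ \hat T_{pp}-Tf\ \le\ 3\omega_{mp}+\tfrac32\omega_{pp}.
$$

Each modulus here is at most $w_j$, so $|\tilde T-Tf|\le\frac92w_j$. $\square$
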